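# Polynomial-Time Shannon Codes for Ising Models with Nonnegative Parameters on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much computation is needed to compress one realization of a Markov random field to its entropy. For the Ising model with nonnegative edge and node parameters, on any graph and at any temperature, we construct a prefix code that gives every configuration $\mathbf x$ at most $\lceil \log_2 (1/p(\mathbf x))+\epsilon\rceil$ bits. The redundancy for the entire field is therefore below $1+\epsilon$ bits. The code is found with high probability by a randomized polynomial-time algorithm. Its encoder and decoder are deterministic and run in polynomial time, even though the conditional probabilities needed by Arithmetic Coding are #BIS-hard to approximate.

More generally, we consider fields built from jointly satisfiable constraints whose solution sets can be efficiently indexed, such as ferromagnetic Potts models. For any such family closed under disjoint unions, efficient codes of this kind exist if and only if the partition function can be efficiently approximated. For unrestricted fields on the square lattice we show, under the randomized Exponential Time Hypothesis, that the exponential cost of cutset coding cannot be avoided.

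## 1 Introduction

A Markov random field (MRF) places a random variable $X_i$ at each of the $n$ sites of a graph $G=(V,E)$, with a joint distribution $p$ that is a product of factors on sites and edges. The standard example for bilevel images is the Ising model with nonnegative parameters, in which neighboring pixels tend to agree. A Shannon code gives configuration $\mathbf x$ a codeword of $\lceil\log(1/p(\mathbf x))\rceil$ bits, and so comes within one bit of the entropy $H(X)$. When $G$ is close to a tree, Belief Propagation and Arithmetic Coding (AC) come within two bits at low cost. In this paper we ask whether an efficient code can do as well when $G$ is intractable for Belief Propagation.

Reyes and Neuhoff proposed Reduced Cutset Coding (RCC) for such graphs [1, 2]. On a lattice, RCC first encodes a cutset $U$ of parallel lines $L_i$, using a tractable substitute $\tilde X_U$ for their distribution. It then encodes the strips between the lines with their true conditional distributions. It is shown in [2] that the redundancy is

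$$D(X_U\|\tilde X_U)=\sum_{i\ge 2} I(X_{L_i};X_{L_{i-1}})+\sum_{i\ge 1} D(X_{L_i}\|\tilde X_{L_i}).$$

Every line contributes to this sum, and the running time is exponential in the spacing of the lines. Polynomial time thus allows spacing $O(\log n)$, for which the general guarantee is a redundancy of $O(n/\log n)$ bits. The row-by-row methods of [3] likewise reduce redundancy at a cost exponential in a width. On a general graph there may be no small cutset at all.

For some Ising models AC avoids this tradeoff, because conditional probabilities can be computed by other means. This is so for planar graphs with zero node parameters [4], and for bounded-degree graphs with sufficiently fast decay of correlations [5]. In general there is an obstacle. Fixing some pixels to $+1$ and others to $-1$ leaves a model with node parameters of both signs. Approximating its partition function is equivalent to approximately counting independent sets in bipartite graphs (#BIS) [6], for which no polynomial-time algorithm is known [7]. By the chain rule, the conditional probabilities are at least as hard in the worst case.

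The unconditioned model is easier: its partition function can be approximated [8], and it can be sampled [9]. However, a sampler does not by itself give a compressor, as pseudorandom sources show [10]. The closest general result is due to Trevisan, Vadhan and Zuckerman [11], who compress samplable uniform sources to $H(X)+5$ bits when the support is *self-reducible*. This asks that fixing a prefix leave a problem of the same kind, which is the property that fails here. Bits-back coding [12] can exploit latent variables, but it needs initial bits whose cost is amortized over many images.

We show that the obstacle can be bypassed. For every Ising model with nonnegative edge and node parameters, a randomized design algorithm produces, with high probability, a prefix code whose lengths satisfy

$$\ell(\mathbf x)\le\Big\lceil \log\frac1{p(\mathbf x)}+\epsilon\Big\rceil\qquad\text{for all }\mathbf x. \tag{1}$$

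Design, encoding and decoding take time polynomial in the size of the model and $1/\epsilon$. There is no restriction on the graph or the temperature. This follows from a general theorem for the *enumerable* families of Section 2, which reduces (1) to approximating partition functions. We also prove the converse for enumerable families closed under disjoint unions, and a conditional lower bound for unrestricted lattice fields.

The idea is as follows. Suppose $p(\mathbf x)\approx 2^{-k}/Z$, where $Z$ is the partition function, so that we may spend $k+\log Z$ bits. Grow a binary tree of depth $k$ in which each step contracts a random set of edges of $G$. Choose the contraction rate so that $\mathbf x$ stays constant on the contracted pieces with probability about $1/2$ per step. The nodes consistent with $\mathbf x$ then form a nearly critical branching process, which is small enough to search. The nodes at depth $k$ hold about $2^kZ$ configurations in expectation, but these are spread very unevenly. We number them by repeatedly dividing a short list of nodes into two lists of nearly equal weight, at one bit per division. Contraction preserves nonnegative parameters, so the weights can be approximated.

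Several ingredients are borrowed. The random contraction is the Edwards–Sokal coupling [13] carried out in small steps. Critically branching contraction trees are due to Karger and Stein [14] and Karger [15], and Christiani and Pagh [16] use a similar tree for set similarity search. Sending a quantized likelihood ratio and then searching a random codebook, there of exponential size, appears in work on singular channels [17, 18]. The new step is the numbering of the leaves of an exponentially large random tree in polynomial time, with only logarithmic loss.

Section 2 gives background, and Section 3 describes the code. Section 4 analyzes it, and Section 5 removes the logarithmic loss. Section 6 proves the converses, and Section 7 applies the results to Ising and Potts models.

## 2 Background

Logarithms are to base 2 unless written $\ln$.

### 2.1 Constraints and Markov Random Fields

Fix an alphabet $\mathcal X$ of size $q\ge2$. A *model* consists of $n$ sites, $m\ge 1$ constraints on configurations $\mathbf x\in\mathcal X^n$, and a rational parameter $\lambda_a\in[0,1]$ for each constraint $a$. Its distribution is

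$$p(\mathbf x)=\frac{f(\mathbf x)}{Z},\qquad f(\mathbf x)=\prod_{a:\ \mathbf x\text{ violates }a}\lambda_a,\qquad Z=\sum_{\mathbf x}f(\mathbf x).$$

When each constraint involves one site or one edge of $G$, this is an MRF on $G$. The *size* $N\ge\max\{n,m,2\}$ of a model is the length of its description. For a set $F$ of constraints, $\Omega_F$ denotes the set of configurations that satisfy all of $F$.

A *family* is a collection of constraint systems, each taken with all choices of $\lambda$. We call a family *enumerable* if the following hold.

1. Constraints can be checked in polynomial time, and in each system some configuration satisfies all of them.
2. Given $F$, one can compute in polynomial time the number $|\Omega_F|$, a bijection from $\Omega_F$ to $\{1,\dots,|\Omega_F|\}$ called the *rank*, and its inverse.

The first condition gives $Z\ge1$. It also lets us remove very small parameters. Suppose each $\lambda_a$ is replaced by $\max\{\lambda_a,\eta q^{-n}\}$, where $0<\eta\le1$. No value of $f$ decreases, and any value that changes ends up at most $\eta q^{-n}$. Hence $Z$ grows by at most $\eta\le\eta Z$, and no probability falls by more than a factor $1+\eta$. We call this *flooring at $\eta$*.

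### 2.2 Partition Functions and Lossless Coding

A *fully polynomial randomized approximation scheme* (FPRAS) for a family takes a model and a tolerance $\gamma$. In time polynomial in $N$ and $1/\gamma$, it returns $\hat Z$ such that $Z\le\hat Z\le(1+\gamma)Z$ with probability at least $3/4$. Taking the median of $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$.

A *coding scheme* consists of a randomized design algorithm, which reads the model and outputs a *key*, together with a deterministic encoder and decoder that know the model and the key. The key is chosen once, before any configuration is seen. The scheme is *efficient* if all three algorithms run in polynomial time. Each algorithm is cut off at its time bound.

A key *yields a prefix code* if the encoder is a prefix code on the support of $p$ and the decoder inverts it. The *redundancy* of that code is $\mathbb E\,\ell(X)-H(X)$. It is counted in bits for the whole field unless we say otherwise.

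## 3 Contraction Tree Coding

Our main result is the following.

**Theorem 3.1.** *Let an enumerable family have an FPRAS. Then it has a coding scheme that, given $\epsilon,\delta\in(0,1)$, yields with probability at least $1-\delta$ a prefix code satisfying (1). In particular, the redundancy is less than $1+\epsilon$. Design, encoding and decoding take time polynomial in $N$, $1/\epsilon$ and $\log(1/\delta)$.*

The proof is completed in Section 5. Until then we assume that all $\lambda_a$ are positive, fix an integer $k\ge1$, and build a fixed-length code for the set

$$A_k=\{\mathbf x:\ 2^{-k}<f(\mathbf x)\le 2^{1-k}\}.$$

We use the parameters

$$T=k+\lceil n\log q\rceil+1,\qquad \gamma=\frac1{6T},\qquad C=16T^3,$$

and let $K$ be the least power of two with $K\ge 864\,T^5\big(2T+\ln(2/\delta)\big)$.

**Trees.** Round $\lambda_a^{1/k}$ up to a dyadic rational $\mu_a\le1$ with polynomially many digits, so that $\lambda_a\le\mu_a^k\le2^{1/m}\lambda_a$. Let $g(\mathbf y)$ be the product of $\mu_a$ over the constraints violated by $\mathbf y$. Then $f\le g^k\le 2f$, and therefore

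$$1\le\big(2g(\mathbf x)\big)^k\le4\qquad\text{for }\mathbf x\in A_k. \tag{2}$$

Take a complete binary tree of depth $k$. Give each node other than the root an independent *label*, which is a random set containing each constraint $a$ independently with probability $1-\mu_a$. A configuration $\mathbf y$ satisfies all constraints in a label with probability $g(\mathbf y)$. Let $F_v$ be the union of the labels on the path from the root to $v$, and write $\Omega_v=\Omega_{F_v}$. For the Ising model, imposing an edge constraint contracts that edge.

Below depth $k$ the tree continues without labels. A node with $|\Omega_v|\ge2$ has two children, which divide $\Omega_v$ into two intervals of ranks whose sizes differ by at most one. A node of depth at least $k$ with $|\Omega_v|=1$ is a *leaf*. The whole tree has at most $T$ levels.

The code uses $K$ independent trees of this kind. They are never stored, and Section 4 shows how to generate their labels from a short key.

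**Weights.** A node $v$ of depth $d$ has weight

$$b(v)=\sum_{\mathbf y\in\Omega_v}\big(2g(\mathbf y)\big)^{\max\{k-d,\,0\}}.$$

The weight of a set of nodes is the sum of their weights. If $d<k$ and $u$ is a child of $v$, then

$$\mathbb E\big[b(u)\mid\text{labels on the path to }v\big]=\sum_{\mathbf y\in\Omega_v}g(\mathbf y)\big(2g(\mathbf y)\big)^{k-d-1}=\frac{b(v)}2. \tag{3}$$

If $d\ge k$, the weights of the children add up to $b(v)$. Thus replacing a node by its children preserves expected weight.

Leaves have weight 1, and every other node has weight at least 2. For $d<k$ this is because a configuration satisfying all constraints contributes $2^{k-d}$. A root has weight $2^k\sum_{\mathbf y}g(\mathbf y)^k\le\min\{2^{k+1}Z,\ 2^kq^n\}$.

For $d<k$, the weight $b(v)$ is $2^{k-d}$ times the partition function with parameters $0$ on $F_v$ and $\mu_a^{k-d}$ elsewhere. There are at most $2^mk$ pairs $(F_v,d)$. Following Adleman [19], we lower the failure probability of the FPRAS to $\delta/(2^{m+1}k)$ and use one string of coin tosses, stored in the key, for all pairs. With probability at least $1-\delta/2$, the resulting estimates satisfy

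$$b(v)\le\hat b(v)\le(1+\gamma)\,b(v) \tag{4}$$

for every possible pair. For $d\ge k$ we set $\hat b=b$. From now on we fix coin tosses for which (4) holds. The labels are independent of them.

**Lists.** Let $L=\lceil\log\hat b(\text{root})\rceil$, so that

$$L\le T,\qquad 2^L\le 2^{k+3}Z. \tag{5}$$

Define thresholds $B_j=2^{L-j}$ for $0\le j\le L$. To *expand* a node $v$ at stage $j$, start from $\{v\}$ and repeatedly replace any member having $\hat b>B_j$ by its two children. Call the resulting set $\Gamma_j(v)$. If $|\Gamma_j(v)|>C$, we say that $v$ is *dropped* at stage $j$. This is detected within $C$ replacements, at which point the expansion is abandoned.

We define a list $\mathcal L_z$ of nodes for each binary string $z$ of length at most $L$. For the empty string, the list consists of the $K$ roots. If $z$ has length $j-1$, pool the sets $\Gamma_j(v)$ over those $v\in\mathcal L_z$ that are not dropped. Go through the pool in a fixed order, and put each node into whichever of $\mathcal L_{z0}$ and $\mathcal L_{z1}$ currently has the smaller total $\hat b$, with ties going to $\mathcal L_{z0}$. Every node in the pool has $\hat b\le B_j$, so the two totals differ by at most $B_j$.

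Put $K_j=(1+\gamma)^{3j}K$, and note that $K_j\le e^{1/2}K<2K$. A list $\mathcal L_z$ with $|z|=j$ is *overfull* if $\hat b(\mathcal L_z)>K_jB_j$. The list of roots is not overfull.

**Decoder.** The input is a pair $(z,i)$ with $z\in\{0,1\}^L$ and $1\le i\le 2K$. The decoder computes the lists for the successive prefixes of $z$, and aborts if one of them is overfull. A list that is not overfull has fewer than $4K$ members above the next threshold. The decoder therefore makes at most $4KCT$ replacements in all.

Since $B_L=1$, the final list consists of fewer than $2K$ leaves. The decoder outputs the configuration at the $i$-th leaf, if there is one.

**Encoder.** For a leaf $u$, let $u_j$ be the first node on the path from the root to $u$ with $\hat b\le B_j$. Then $u_0$ is the root, $u_L=u$, and $u_j\in\Gamma_j(u_{j-1})$. We call $u$ *retained* if, for each $j$, the node $u_{j-1}$ is not dropped at stage $j$. This property depends only on the tree containing $u$, and it can be tested with at most $CT$ replacements.

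Given $\mathbf x\in A_k$, call a node $v$ of depth at most $k$ *live* if $\mathbf x\in\Omega_v$. The live nodes form a subtree containing the root. The encoder *searches* each tree as follows.

1. Traverse the live nodes, and give up on this tree if there are more than $4T^2$.
2. From each live node of depth $k$, descend to the leaf holding $\mathbf x$ and test whether it is retained.

Having found a retained leaf $u$, the encoder computes lists as the decoder does. At stage $j$ it chooses the bit $z_j$ whose list contains $u_j$. It sends $z$ and the position of $u$ in $\mathcal L_z$, using $s_k=L+\log(2K)$ bits.

## 4 List Weights and Retained Leaves

The next proposition shows that a single short key works for all of $A_k$.

**Proposition 4.1.** *The labels can be generated from a key in such a way that design, encoding and decoding take time polynomial in $N$, $k$ and $\log(1/\delta)$, and the following holds with probability at least $1-\delta$. The encoder maps all of $A_k$ into $\{0,1\}^{s_k}$, the decoder inverts it, and*

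$$2^{s_k}\le 2^{k+4}KZ.$$

We first prove two lemmas, in which the labels are fully independent and (4) holds.

**Lemma 4.2.** *For each $z\in\{0,1\}^L$, the decoder aborts on $z$ with probability at most $T\exp\big(-K/(864T^5)\big)$.*

**Proof.** Condition on all labels read before stage $j$, and suppose that the current list $\mathcal L$ is not overfull. By induction on $j$, no member of $\mathcal L$ is an ancestor of another, and no label strictly below a member has been read. The expansions of the members are therefore conditionally independent.

For $v\in\mathcal L$, let $Y_v=0$ if $v$ is dropped, and let $Y_v=b(\Gamma_j(v))/(CB_j)$ otherwise. Then $0\le Y_v\le1$. Whether a node is replaced depends only on the labels on its own path. So (3) and induction on the height of $v$ give $\mathbb E\,b(\Gamma_j(v))=b(v)$. Hence

$$\sum_{v\in\mathcal L}\mathbb E\,Y_v\le\frac{K_{j-1}B_{j-1}}{CB_j}=\frac{2K_{j-1}}C=:\nu .$$

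By the Chernoff bound,

$$\Pr\Big(\sum_vY_v>(1+\gamma)\nu\Big)\le e^{-\gamma^2\nu/3}\le e^{-K/(864T^5)}.$$

Outside this event, (4) shows that the pool has total $\hat b$ at most $2(1+\gamma)^2K_{j-1}B_j$. Each of the two new lists then has total at most

$$\Big((1+\gamma)^2K_{j-1}+\frac12\Big)B_j\le K_jB_j,$$

where we used $\gamma K\ge1/2$. Summing over the $L\le T$ stages gives the lemma. $\square$

**Lemma 4.3.** *For each $\mathbf x\in A_k$, the search of one tree finds a retained leaf with probability at least $1/(8T^2)$.*

**Proof.** Let $S(v)$ be the total weight of $v$ and all of its descendants. Call a node $w$ of depth $k$ *good* if

- (a) $w$ is live;
- (b) $S(v)\le4T^3b(v)$ for every proper ancestor $v$ of $w$;
- (c) the tree has at most $4T^2$ live nodes.

We first show that the search succeeds if there is a good node $w$. By (a) and (c), it reaches the leaf $u$ below $w$ that holds $\mathbf x$. A node of depth at least $k$ always has $S(v)\le Tb(v)$, so the inequality in (b) holds along the entire path to $u$. In particular,

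$$S(u_{j-1})\le4T^3B_{j-1}=8T^3B_j .$$

By (4), each node replaced in the expansion of $u_{j-1}$ at stage $j$ has weight greater than $B_j/2$. So there are fewer than $16T^3=C$ replacements, and $|\Gamma_j(u_{j-1})|\le C$. Thus $u$ is retained.

To count good nodes we condition on one live path, as in [20]. Fix a node $w$ of depth $k$, and let $v_0,\dots,v_k=w$ be its path. It is live with probability $g(\mathbf x)^k$. Write $\Pr'$ and $\mathbb E'$ for probability and expectation given this event. Under $\Pr'$ the labels are still independent, and those off the path have their original distribution.

Each label on the path is conditioned on an event of probability $g(\mathbf x)$, which is at least $1/2$ by (2). Such conditioning at most doubles the expectation of a nonnegative variable. Writing $\mathcal F_t$ for the labels of $v_1,\dots,v_t$, we obtain from (3) that

$$\mathbb E'\big[b(v_{t+1})\mid\mathcal F_t\big]\le b(v_t). \tag{6}$$

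Let $v'_{i+1}$ be the sibling of $v_{i+1}$. Then

$$S(v_t)=\sum_{i=t}^{k-1}\big(b(v_i)+S(v'_{i+1})\big)+S(v_k).$$

Given the labels on the path, each level of the subtree at $v'_{i+1}$ has expected weight at most $b(v_i)/2$. There are at most $T$ levels, and $1+T/2\le T$. Together with (6), this gives

$$\mathbb E'\big[S(v_t)\mid\mathcal F_t\big]\le T\sum_{i=t}^k\mathbb E'\big[b(v_i)\mid\mathcal F_t\big]\le T^2b(v_t).$$

By Markov's inequality and a union bound over $t<k$, condition (b) fails with $\Pr'$-probability at most $k/(4T)\le1/4$.

For (c), sort the live nodes of depth $d$ by where they leave the path. By (2), their expected number under $\Pr'$ is

$$1+\sum_{i=0}^{d-1}2^{d-i-1}g(\mathbf x)^{d-i}\le1+2d.$$

The sum over $d\le k$ is at most $(k+1)^2\le T^2$. So (c) also fails with $\Pr'$-probability at most $1/4$.

The number $Y$ of good nodes therefore has $\mathbb E\,Y\ge\frac12\,2^kg(\mathbf x)^k\ge\frac12$. By (a) and (c), we always have $Y\le4T^2$. Hence $\Pr(Y\ge1)\ge1/(8T^2)$. $\square$

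We now return to Proposition 4.1.

**Proof of Proposition 4.1.** Consider two kinds of test. For each $z\in\{0,1\}^L$, we test that the decoder does not abort on $z$. For each $\mathbf x\in A_k$, we test that the search succeeds in at least one of the $K$ trees. By the lemmas, with independent labels the failure probabilities of all the tests add up to at most

$$2^LTe^{-K/(864T^5)}+q^ne^{-K/(8T^2)}\le2^T(T+1)\,e^{-2T}\,\frac\delta2\le\frac\delta2. \tag{7}$$

Whatever the labels are, each test reads at most $Q=O(KCT^3)$ of them. Since the $\mu_a$ are dyadic, a label is a function of polynomially many fair bits. Choose a polynomially large $r$ such that $r$ bits suffice both to generate a label and to address a labeled node. Put into the key a uniformly random polynomial of degree less than $Q$ over $GF(2^r)$. Generate the label of each node from the value of this polynomial at the node's address.

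Any $Q$ labels are now independent. A test reads labels adaptively, but each possible run of it is specified by the values of at most $Q$ particular labels. Each run therefore has the same probability as before, and (7) still holds.

Adding the probability $\delta/2$ that (4) fails, we find that with probability at least $1-\delta$ the estimates are valid and every test passes. Then no list is overfull, and every $\mathbf x\in A_k$ is encoded and decoded correctly. The length bound follows from (5) and $2^{s_k}=2K\cdot2^L$. The running times follow from the counts in Section 3. $\square$

## 5 Matching the Shannon Lengths

For $\mathbf x\in A_k$ we have $1/p(\mathbf x)\ge2^{k-1}Z$, so Proposition 4.1 wastes at most $\log(32K)$ bits. A logarithmic number of bits can be recovered by hashing into small buckets, an idea due to Goldberg and Sipser [10] and developed in [11]. We need a version that holds for all inputs at once, and we obtain it from random shifts as in [21].

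**Proposition 5.1.** *Let $A\subseteq\{0,1\}^s$ be given by a membership test, and let $\xi,\delta\in(0,1)$. With probability at least $1-\delta$, a randomized algorithm produces an integer $M\le|A|+\xi2^s$ and an injection from $A$ to $\{1,\dots,M\}$. The algorithm, the injection and its inverse use a number of steps and membership tests polynomial in $s$, $1/\xi$ and $\log(1/\delta)$.*

**Proof.** Let $h$ be the least integer with $2^h\ge8\xi^{-2}(s+\ln(2/\delta))$. If $h\ge s$, list $A$ and take $M=|A|$. Otherwise, for each $i\in\{0,1\}^h$ choose an independent uniform string $a_i\in\{0,1\}^{s-h}$. The buckets

$$\big\{(i,\ z\oplus a_i):\ i\in\{0,1\}^h\big\},\qquad z\in\{0,1\}^{s-h},$$

partition $\{0,1\}^s$. The number $n_z$ of elements of $A$ in bucket $z$ is a sum of $2^h$ independent indicators, and it has mean $\nu=|A|2^{h-s}$. Hoeffding's inequality gives

$$\Pr\big(|n_z-\nu|>\xi2^h/4\big)\le2\exp(-\xi^22^h/8)\le\delta e^{-s}.$$

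So with probability at least $1-\delta$, every bucket is within $\xi2^h/4$ of the mean.

In that case $c=\lfloor n_0+\xi2^h/2\rfloor$ satisfies $n_z\le c\le\nu+\xi2^h$ for all $z$. Take $M=c\,2^{s-h}$. Reading $z$ as an integer, map the $j$-th element of $A$ in bucket $z$ to $cz+j$. Computing $c$, the map or its inverse requires scanning only one bucket. $\square$

**Proof of Theorem 3.1.** Let $\eta=\epsilon/5$ and floor the model at $\eta$. Below, $f$ and $Z$ refer to the floored model, while $p$ is the original distribution. Every configuration lies in some $A_k$ with $k\le k_*=\lceil m\log(q^n/\eta)\rceil+1$. The design has $3k_*+1$ randomized steps, and we run each with failure probability $\delta/(3k_*+1)$.

First compute $\hat Z$ with $Z\le\hat Z\le(1+\eta)Z$, and define

$$\ell(\mathbf x)=\Big\lceil\log\frac{(1+\eta)\hat Z}{f(\mathbf x)}\Big\rceil.$$

Since $3\log(1+\eta)\le\epsilon$, these lengths satisfy (1). They also satisfy $\sum_{\mathbf x}2^{-\ell(\mathbf x)}\le1/(1+\eta)$. It remains to realize them by an efficient code.

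Apply Proposition 4.1 for each $k\le k_*$, and let $K_*$ be the largest value of $K$ used. On $A_k$ the length is either $\ell_k=\lceil k-1+\log((1+\eta)\hat Z)\rceil$ or $\ell_k+1$. This divides $A_k$ into two cells $A_{k,\ell}$. For both cells $2^\ell\ge2^{k-1}Z$, and hence $2^{s_k}\le32K_*2^\ell$.

The image of a cell in $\{0,1\}^{s_k}$ has a polynomial-time membership test: decode the string, check that the result lies in the cell, and check that it encodes to the same string. Apply Proposition 5.1 to each image with $\xi=\eta/(128K_*k_*)$. This gives efficiently invertible injections from the cells $A_{k,\ell}$ to sets $\{1,\dots,M_{k,\ell}\}$, where

$$\sum_{k,\ell}M_{k,\ell}2^{-\ell}\le\sum_{\mathbf x}2^{-\ell(\mathbf x)}+2k_*\cdot32K_*\xi\le\frac1{1+\eta}+\frac\eta2\le1 .$$

Order the cells by increasing $\ell$. Starting from $0$, allot to each cell $M_{k,\ell}$ consecutive subintervals of $[0,1)$, each of length $2^{-\ell}$. Every interval begins at a multiple of its own length, so the $\ell$-bit expansions of the left endpoints form a prefix code. A configuration receives the interval numbered by its index within its cell. The decoder finds the cell from the $2k_*$ boundaries, reads off the index, and inverts the two injections. $\square$

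## 6 Tradeoffs between Redundancy and Complexity

The FPRAS assumed in Theorem 3.1 is also necessary, even for a weaker guarantee. We say that a family is *closed under disjoint unions* if any number of disjoint copies of a model form a model of the family, which can be written down in polynomial time.

**Theorem 6.1.** *For an enumerable family closed under disjoint unions, the following are equivalent.*

- *(i) The family has an FPRAS.*
- *(ii) The family has a coding scheme as in Theorem 3.1.*
- *(iii) The family has an efficient coding scheme that yields, with probability at least $0.9$, a prefix code of redundancy $O(\log N)$.*

The proof uses the familiar fact that a decoder fed with fair bits acts as a sampler.

**Lemma 6.2.** *Let a prefix code for any source $p$ have redundancy at most $\rho$, and put $\tilde p(\mathbf x)=2^{-\ell(\mathbf x)}$. Then $\tilde p(A)\ge2^{-2\rho-2}$ whenever $p(A)\ge1/2$. If encoding, decoding and testing $p(\mathbf x)>0$ take time at most $\tau$, then a random trial of cost polynomial in $\tau$ returns each $\mathbf x$ in the support with probability $\tilde p(\mathbf x)$, and otherwise returns nothing.*

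**Proof.** By the log-sum inequality applied to $A$ and its complement, together with Kraft's inequality,

$$\rho\ge\sum_{\mathbf x}p(\mathbf x)\log\frac{p(\mathbf x)}{\tilde p(\mathbf x)}\ge p(A)\log\frac1{\tilde p(A)}-1 .$$

This gives the first claim. For the second, draw $\tau$ fair bits and decode each prefix. Return a decoded configuration if it has positive probability and its codeword is that prefix. At most one prefix qualifies. $\square$

**Proof of Theorem 6.1.** Theorem 3.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), with redundancy bound $\rho=O(\log N)$.

Run $J=\lceil2^{2\rho+4}\rceil$ trials. Let $Y$ be the largest value of $f(\mathbf x)/\tilde p(\mathbf x)$ observed, counting an empty trial as $0$. The set $A=\{\mathbf x:p(\mathbf x)\ge\tilde p(\mathbf x)/2\}$ has $p(A)\ge1/2$. So by Lemma 6.2, $Y\ge Z/2$ except with probability $e^{-4}$. Each trial has mean $Z$, so $Y\le20JZ$ except with probability $1/20$. Allowing for a bad key, we have

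$$Z\le2Y\le40JZ$$

with probability greater than $3/4$.

Now apply this to $r$ disjoint copies of the model. Their partition function is $Z^r$, and $J=(rN)^{O(1)}$. For a suitable $r$ polynomial in $N$ and $1/\gamma$, we have $(40J)^{1/r}\le1+\gamma/2$. Rounding $(2Y)^{1/r}$ up with sufficient precision gives an FPRAS. $\square$

We next consider lattice fields with no restriction on their interactions. Send the lines of a cutset uncoded, one row each, and code the strips of height $n_S$ between them exactly. This has redundancy $O(1/n_S)$ per site and cost $2^{O(n_S)}$ per site. Thus cutset coding reaches redundancy $\Delta$ per site at cost $2^{O(1/\Delta)}$. The next proposition shows that this cannot be improved to $2^{o(1/\Delta)}$.

We assume the randomized Exponential Time Hypothesis. By the sparsification lemma [22], it gives a constant $c_0>0$ such that no bounded-error algorithm decides 3SAT with $w$ variables and $w$ clauses in time $O(2^{c_0w})$. The reduction below is of the kind used for planar approximation schemes in [23].

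**Proposition 6.3.** *Under the randomized Exponential Time Hypothesis, there is a $c>0$ with the following property. No coding scheme running in time $2^{cw}N^{O(1)}$ yields, with probability at least $0.9$, redundancy at most $c/w$ per site for all large $w$ and all four-letter nearest-neighbor MRFs on the $w\times w$ lattice.*

**Proof.** Given a formula with $w$ variables and $w$ clauses, let site $(i,j)$ hold two bits $(y_{ij},t_{ij})$. With $t_{i0}=0$, impose the constraints

$$y_{ij}=y_{i+1,j},\qquad t_{ij}=t_{i,j-1}\vee[\,\text{value }y_{ij}\text{ of variable }j\text{ satisfies clause }i\,],\qquad t_{iw}=1 .$$

Each involves one site or one lattice edge. The set $A$ of configurations satisfying all of them is nonempty exactly when the formula is satisfiable. Take every $\lambda_a=4^{-w^2}$. Then the configurations outside $A$ contribute at most 1 to $Z$, so $p(A)\ge1/2$ if $A$ is nonempty.

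A scheme as in the statement has total redundancy at most $cw$. If $A$ is nonempty, Lemma 6.2 shows that $\lceil2^{2cw+4}\rceil$ trials find an element of $A$ with probability at least $0.9-e^{-4}$. This decides satisfiability in time $2^{O(cw)}w^{O(1)}$, which is impossible for small $c$. $\square$

## 7 Example: Ising and Potts Models

The Ising model on $G$ has alphabet $\{-1,+1\}$ and distribution

$$p(G;\mathbf x;\theta)=\exp\Big\{\sum_{\{i,j\}\in E}\theta_{ij}x_ix_j+\sum_{i\in V}\theta_ix_i-\Phi(\theta)\Big\},$$

where $\Phi(\theta)$ normalizes the distribution. We use the theorem of Jerrum and Sinclair [8] in the following form: the partition function of the Ising model on an arbitrary graph, with arbitrary nonnegative edge parameters and zero node parameters, has an FPRAS.

**Theorem 7.1.** *There is a coding scheme that takes any graph $G$, any rational $\theta_{ij}\ge0$ and $\theta_i\ge0$, and any $\epsilon,\delta\in(0,1)$, and yields with probability at least $1-\delta$ a prefix code satisfying*

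$$\ell(\mathbf x)\le\Big\lceil\log\frac1{p(G;\mathbf x;\theta)}+\epsilon\Big\rceil\qquad\text{for all }\mathbf x\in\{-1,+1\}^V .$$

*Design, encoding and decoding take time polynomial in the description length of $(G,\theta)$, in $1/\epsilon$, and in $\log(1/\delta)$.*

**Proof.** Take a constraint $x_i=x_j$ for each edge and a constraint $x_i=+1$ for each site. The parameters $e^{-2\theta_{ij}}$ and $e^{-2\theta_i}$ give the Ising distribution.

This family is enumerable. The all-plus configuration satisfies every constraint. Given $F$, form the connected components of the graph on $V$ whose edges are those in $F$. A component containing a site whose constraint is in $F$ must be all plus, and each other component is constant with a free sign. These free signs give the rank.

The family also has an FPRAS. Add a site $0$ and replace each constraint $x_i=+1$ by $x_i=x_0$. By symmetry this doubles $Z$. Contract the edges with $\lambda_a=0$, delete loops, and merge parallel edges by multiplying their parameters. What remains is covered by [8].

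Finally, the parameters must be made rational. Floor them at $\eta=\epsilon/6$. Then round each one up, by a factor of at most $(1+\eta)^{1/m}$, to a rational in $(0,1]$ with polynomially many digits. No probability falls by more than a factor $(1+\eta)^2\le2^{\epsilon/2}$. Now apply Theorem 3.1 with tolerance $\epsilon/2$. $\square$

For these models, then, the sum of the correlation and distribution redundancies of RCC is replaced by less than $1+\epsilon$ bits for the whole image. Theorem 7.1 includes square lattices with nonuniform nonnegative parameters, three-dimensional lattices at and below the critical temperature, and graphs that have no small cutsets.

The situation changes for larger alphabets. The ferromagnetic $q$-state Potts model has one constraint $x_i=x_j$ for each edge.

**Corollary 7.2.** *Fix $q\ge3$. If ferromagnetic $q$-state Potts models on arbitrary graphs have a coding scheme as in Theorem 6.1(iii), then #BIS has an FPRAS.*

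**Proof.** The family is closed under disjoint unions. It is enumerable, because an element of $\Omega_F$ is a choice of one letter for each component. Theorem 6.1 therefore gives an FPRAS for its partition function. Goldberg and Jerrum [24, Theorem 1] show that for $q>2$ and any fixed positive rational interaction, #BIS has an approximation-preserving reduction to this partition function. $\square$

## 8 Concluding Remarks

For Ising models with nonnegative parameters, the intractability of the graph costs essentially nothing in code length, even when only polynomial time is allowed. For enumerable families closed under disjoint unions, efficient Shannon coding is equivalent to approximating the partition function, and it does not require conditioning on arbitrary pixel values. For unrestricted lattice fields, the exponential tradeoff of cutset coding is necessary under the randomized Exponential Time Hypothesis.

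The construction is not yet practical. It uses on the order of $T^6$ trees, and each weight estimate calls the Jerrum–Sinclair algorithm. We have not tried to reduce these exponents. We also do not know how to certify a key, although the encoder can detect a failure on any given image by decoding its own output.

Two sources remain outside the method. One is the Ising model with node parameters of both signs. The other is the marginal $X_U$ on a cutset, whose distribution is in general not an Ising model. An efficient Shannon code for $X_U$ would remove the redundancy of RCC while keeping its two-stage form, in which the cutset can be decoded first.
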